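# A Short Proof of Complete-Graph Recovery for Point-of-View Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the complete-graph recovery theorem for *point-of-view (POV) distributions*: if a sequence of categorical distributions converges, then the POV distributions it induces on a complete graph have the same limit. The existing proof combines the Perron–Frobenius theorem, Jordan decomposition, a uniform-attraction lemma, and a perturbation argument for blocks of matrices. We replace these steps with one algebraic identity and the triangle inequality. The proof uses no spectral theory and treats distributions with zero coordinates in the same way as positive ones. It also gives an explicit error bound at every aggregation level. Two separate short arguments remove the restriction on the limiting distribution and prove the companion theorem for connected graphs.

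## 1 Introduction

POV distributions describe how a distribution over node attributes looks from a given position in a graph. Anonymous (2026) constructs them by weighting each edge with the odds of its destination, composing the resulting matrices, and normalizing the rows. The main guarantee for this construction is Theorem 5.4 of that paper, which says that a complete graph returns the limit of any admissible convergent sequence of input distributions.

More precisely, a distribution $Q$ determines a nonnegative matrix $\boldsymbol W(Q)$. Given $P^{(k)}\to P$, the task is to show that every normalized row of

$$\big(\boldsymbol I+\boldsymbol W(P^{(1)})\big)\cdots\big(\boldsymbol I+\boldsymbol W(P^{(m)})\big)-\boldsymbol I$$

tends to $P$. The factors need not commute, and their limit is reducible whenever $P$ has a zero coordinate.

Our approach is to split a nonnegative row into a multiple of $Q$ and an *error* whose coordinates sum to zero. Multiplication by $\boldsymbol I+\boldsymbol W(Q)$ transforms this error by a stochastic matrix, so its $\ell_1$-norm cannot increase. Meanwhile, the mass of the row grows by a definite factor. Each multiplication therefore moves the normalized row closer to the distribution used in that step. We make three contributions.

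**A one-step estimate.** We establish this contraction by direct calculation (Theorem 4.1).

**Recovery at full strength.** We deduce the recovery theorem, under its original hypotheses, by taking one limit superior (Theorem 5.1). The entire argument consists of the first two proofs in Appendix A.

**Complementary guarantees.** We bound the error at finite levels and allow the limit to be a point mass. For completeness, we also prove the connected-graph theorem by a classical argument.

## 2 Related Work

**Point-of-View Distributions.** Langari et al. (2026) state complete-graph recovery for a fixed distribution. The proof for convergent sequences in Anonymous (2026, Appendix H) has four stages:

1. Constant sequences are handled by decomposing the limiting matrix along the support of $P$ and applying the Perron–Frobenius theorem and Jordan decomposition.
2. Convergence is made uniform over initial distributions.
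3. Blocks of varying normalized maps are compared with iterates of the limiting map, using induction and uniform continuity.
4. Row sums are shown to diverge, so that the term $-\boldsymbol I$ is negligible.

We keep that proof's use of normalized rows and its way of discarding $-\boldsymbol I$. Its observation that $Q(\boldsymbol I+\boldsymbol W(Q))=2Q$ is the zero-error case of our calculation. Our one-step estimate replaces the first three stages and supplies the growth needed in the fourth.

**Products of Nonnegative Matrices.** Several general methods address products whose factors converge. Projective contraction (Birkhoff, 1957; Seneta, 1981, Chapter 3) handles primitive limits, which here means $P>0$. Poincaré–Perron methods (Friedland, 2006; Borcea et al., 2011) start from a simple dominant eigenvalue of the limit. Closest to our argument are Doeblin-type proofs, which reweight the factors to make them stochastic and obtain total-variation contraction from a minorization (see Bansaye et al., 2020). Even in their shortest forms, these routes must establish a contraction or a spectral gap and then compare the varying factors with their limit. Our proof needs no reweighting or minorization, and it never forms the limiting matrix. This saving is specific to odds weights on complete graphs.

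The $\ell_1$-nonexpansiveness of stochastic matrices is classical (see Dobrushin, 1956), and the limit-superior step is standard. The new ingredient, to our knowledge, is identity (2) below.

## 3 Notation and preliminaries

We follow Anonymous (2026). Let $\mathcal G=(V,E,X)$ be an undirected, loopless attributed graph with nodes $v_1,\dots,v_n$, where $n\ge2$, and adjacency matrix $\boldsymbol A$. A *distribution* is a nonnegative row vector in $\mathbb R^n$ whose coordinates sum to one. We call it *admissible* if every coordinate is less than one. Zero coordinates are allowed. We write $e_i$ for the $i$-th standard basis row vector and $\mathbf 1$ for the all-ones column. Inequalities between vectors are coordinatewise.

**Definition 3.1.** For an admissible distribution $Q$ and a sequence $\mathcal P=\{P^{(k)}\}_{k\ge1}$ of admissible distributions, put

$$\boldsymbol W(Q)_{i,j}=\boldsymbol A_{i,j}\frac{Q_j}{1-Q_j},\qquad \boldsymbol R_m=\prod_{k=1}^m\big(\boldsymbol I+\boldsymbol W(P^{(k)})\big),$$

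where $k$ increases from left to right and $\boldsymbol R_0=\boldsymbol I$. The *distributional realization* $\boldsymbol R_m-\boldsymbol I$ is nonnegative, as expanding the product shows. When its rows are nonzero, the *POV distributions* are

$$\mathsf{pov}(v_i,\mathcal P,m)=\frac{e_i\boldsymbol R_m-e_i}{\|e_i\boldsymbol R_m-e_i\|_1},\qquad \mathsf{pov}(\mathcal G,\mathcal P,m)=\frac1n\sum_{i=1}^n\mathsf{pov}(v_i,\mathcal P,m).$$

For a constant sequence, we write $P$ in place of $\mathcal P$.

## 4 Action of a single factor on a distribution

In this section, we describe how one factor changes the mass and the error of a row. All proofs appear in Appendix A.

**Theorem 4.1 (One-step estimate).** *Let $\mathcal G$ be complete, let $Q$ be admissible, and let $y$ be any distribution. Put $u=y(\boldsymbol I+\boldsymbol W(Q))$ and $\lambda=u\mathbf 1$. Then*

$$\lambda\ge2-\max_jQ_j\qquad\text{and}\qquad\|u-\lambda Q\|_1\le\|y-Q\|_1.\tag{1}$$

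The second inequality comes from an exact formula. With $z=y-Q$ and $w_j=Q_j/(1-Q_j)$,

$$u_j-\lambda Q_j=(1-Q_j)z_j+Q_j\sum_{a\ne j}w_az_a.\tag{2}$$

Thus, node $a$ keeps the fraction $1-Q_a$ of its error and passes the fraction $w_aQ_j$ to each other node $j$. These fractions sum to one because $w_a$ is the odds of $Q_a$. Normalizing $u$ then divides the error by $\lambda>1$.

## 5 Limits of points of view

### 5.1 Complete-graph recovery

Applying Theorem 4.1 with $Q=P^{(m)}$ at step $m$ gives the main result.

**Theorem 5.1 (Complete-graph recovery; Anonymous, 2026, Theorem 5.4).** *Let $\mathcal G$ be complete, and let $\mathcal P$ be a sequence of admissible distributions converging to an admissible distribution $P$. Then, for every node $v_i$,*

$$\lim_{m\to\infty}\mathsf{pov}(v_i,\mathcal P,m)=\lim_{m\to\infty}\mathsf{pov}(\mathcal G,\mathcal P,m)=P.$$

### 5.2 Finite levels and point-mass limits

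Because the one-step estimate does not involve a limit, it also applies to sequences that do not converge.

**Theorem 5.2 (Finite-level bound).** *Let $\mathcal G$ be complete, suppose that $P^{(k)}_j\le p<1$ for all $j,k$, and put $\theta=1/(2-p)$. For every $i$ and $m\ge1$,*

$$\big\|\mathsf{pov}(v_i,\mathcal P,m)-P^{(m)}\big\|_1\le4\theta^m+\sum_{k=2}^m\theta^{m-k+1}\big\|P^{(k)}-P^{(k-1)}\big\|_1.$$

*The same bound holds for $\mathsf{pov}(\mathcal G,\mathcal P,m)$.*

In particular, the POV distributions track the current input whenever its successive differences tend to zero. The bound degenerates as $p\to1$, but recovery still holds at that boundary.

**Theorem 5.3 (Point-mass limits).** *Theorem 5.1 remains true without the assumption that the limit $P$ is admissible.*

### 5.3 Connected graphs

The other limit theorem of Anonymous (2026) concerns a fixed positive distribution. We prove it by Markov's minimum–maximum argument (see Seneta, 1981), and claim no novelty for this part.

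**Theorem 5.4 (Connected graphs; Anonymous, 2026, Theorem 5.3).** *Let $\mathcal G$ be connected, let $P$ be a strictly positive distribution, and let $\ell>0$ be a left Perron eigenvector of $\boldsymbol W(P)$. Then $\mathsf{pov}(v_i,P,m)$, for every $i$, and $\mathsf{pov}(\mathcal G,P,m)$ converge to $\ell/(\ell\mathbf 1)$.*

## 6 Conclusion

On a complete graph, each odds-weighted factor increases the mass of a row while only redistributing its error. This fact proves the recovery theorem in full and yields a finite-level bound. It would be interesting to know which other graphs and weightings admit an identity like (2).

## References

Anonymous. Modeling topological impact on node attribute distributions in attributed graphs. Submission to ICLR 2027, 2026.

Vincent Bansaye, Bertrand Cloez, and Pierre Gabriel. Ergodic behavior of non-conservative semigroups via generalized Doeblin's conditions. *Acta Applicandae Mathematicae*, 166, 2020. arXiv:1710.05584.

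Garrett Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

Julius Borcea, Shmuel Friedland, and Boris Shapiro. Parametric Poincaré–Perron theorem with applications. *Journal d'Analyse Mathématique*, 113, 2011. arXiv:0909.1216.

R. L. Dobrushin. Central limit theorem for nonstationary Markov chains I, II. *Theory of Probability and Its Applications*, 1, 1956.

Shmuel Friedland. Convergence of products of matrices in projective spaces. *Linear Algebra and its Applications*, 413:247–263, 2006.

Amirreza Shiralinasab Langari, Leila Yeganeh, and Kim Khoa Nguyen. Modeling topological impact on node attribute distributions in attributed graphs, 2026. arXiv:2602.01454.

Eugene Seneta. *Non-negative Matrices and Markov Chains*. Springer, second edition, 1981.

## A Proofs of the Theorems

Each graph-level assertion follows from its node-level counterpart by averaging, so we fix a node $v_i$ throughout.

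### Proof of Theorem 4.1

*Proof.* Put $z=y-Q$ and $w_j=Q_j/(1-Q_j)$, so that $z\mathbf 1=0$ and $w_j(1-Q_j)=Q_j$. Since the graph is complete,

$$u_j=y_j+w_j(1-y_j)=2Q_j+(1-w_j)z_j.$$

Summing the first expression and using $w_j\ge Q_j$ gives

$$\lambda\ge2-\sum_jQ_jy_j\ge2-\max_jQ_j.$$

Summing the second gives $\lambda=2-\sum_aw_az_a$. Hence

$$u_j-\lambda Q_j=(1-w_j)z_j+Q_j\sum_aw_az_a=(1-Q_j)z_j+Q_j\sum_{a\ne j}w_az_a,$$

which is (2). Apply the triangle inequality and sum over $j$:

$$\|u-\lambda Q\|_1\le\sum_a\big[(1-Q_a)+w_a(1-Q_a)\big]|z_a|=\|z\|_1.\qquad\square$$

### Proof of Theorem 5.1

*Proof.* The sequence and its limit are admissible, so $p=\sup_{j,k}P^{(k)}_j<1$. Put $\theta=1/(2-p)<1$. Write $e_i\boldsymbol R_m=s_my_m$, where $s_m>0$ and $y_m$ is a distribution. In particular, $s_0=1$.

Apply Theorem 4.1 with $y=y_{m-1}$ and $Q=P^{(m)}$. Then $\lambda=s_m/s_{m-1}$ and $u=\lambda y_m$, so (1) gives

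$$s_m\ge\theta^{-1}s_{m-1},\qquad\|y_m-P^{(m)}\|_1\le\theta\,\|y_{m-1}-P^{(m)}\|_1.\tag{3}$$

Let $L=\limsup_m\|y_m-P\|_1$, which is at most $2$. Since $P^{(m)}\to P$, the second inequality gives $L\le\theta L$. Hence $y_m\to P$.

The first inequality gives $s_m\ge\theta^{-m}\to\infty$. For $m\ge1$, the nonnegative row $e_i\boldsymbol R_m-e_i$ therefore has sum $s_m-1>0$, and

$$\mathsf{pov}(v_i,\mathcal P,m)=\frac{y_m-e_i/s_m}{1-1/s_m}\longrightarrow P.\qquad\square$$

### Proof of Theorem 5.2

*Proof.* Define $s_m$ and $y_m$ as above. The derivation of (3) used only the bound $P^{(k)}_j\le p<1$. Thus $d_m=\|y_m-P^{(m)}\|_1$ satisfies $d_1\le2\theta$ and

$$d_m\le\theta d_{m-1}+\theta\|P^{(m)}-P^{(m-1)}\|_1\qquad(m\ge2).$$

By induction,

$$d_m\le2\theta^m+\sum_{k=2}^m\theta^{m-k+1}\|P^{(k)}-P^{(k-1)}\|_1.$$

For $q=\mathsf{pov}(v_i,\mathcal P,m)$, we have $s_my_m=e_i+(s_m-1)q$. Therefore $\|y_m-q\|_1=\|e_i-q\|_1/s_m\le2\theta^m$. Adding the two bounds proves the claim. $\square$

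### Proof of Theorem 5.3

*Proof.* By Theorem 5.1 and relabeling, it suffices to treat $P=e_1$. Theorem 4.1 shows that each factor strictly increases the row sum, so the POV distributions are defined for all $m\ge1$. Put

$$\omega_m=\frac{P_1^{(m)}}{1-P_1^{(m)}}\longrightarrow\infty,\qquad\eta_m=\sum_{j\ne1}\frac{P_j^{(m)}}{1-P_j^{(m)}}\longrightarrow0.$$

Let $a_m$ be the first coordinate of $e_i\boldsymbol R_m$, and let $b_m$ be the sum of its other coordinates. Then

$$a_m=a_{m-1}+\omega_mb_{m-1},\qquad b_{m-1}\le b_m\le b_{m-1}+\eta_m(a_{m-1}+b_{m-1}).$$

We have $b_1\ge1$ if $i\ne1$, and $b_1=\eta_1>0$ if $i=1$. Consequently, for large $m$,

$$a_m\ge\omega_mb_1\longrightarrow\infty,\qquad\frac{b_m}{a_m}\le\eta_m+\frac{1+\eta_m}{\omega_m}\longrightarrow0.$$

Thus $(e_i\boldsymbol R_m-e_i)/a_m\to e_1$, and normalizing proves the claim. $\square$

### Proof of Theorem 5.4

*Proof.* Write $\boldsymbol W=\boldsymbol W(P)$ and scale $\ell$ so that $\ell\mathbf 1=1$. Its eigenvalue is $\rho=\ell\boldsymbol W\mathbf 1>0$. The nonnegative matrix $\boldsymbol H=(\boldsymbol I+\boldsymbol W)/(1+\rho)$ satisfies $\ell\boldsymbol H=\ell$, and it is positive on the diagonal and on every edge. By connectedness, all entries of $\boldsymbol H^n$ are at least some $\delta\in(0,1)$. Since $\ell_j\le1$,

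$$g\boldsymbol H^n\ge\delta\,(g\mathbf 1)\,\ell\qquad\text{for every row }g\ge0.\tag{4}$$

Let $h_m=e_i\boldsymbol H^m$, and let $\alpha_m$ and $\beta_m$ be the minimum and maximum of $(h_m)_j/\ell_j$ over $j$. Multiplying $\alpha_m\ell\le h_m\le\beta_m\ell$ by $\boldsymbol H$ shows that $\alpha_m$ is nondecreasing and $\beta_m$ is nonincreasing. Applying (4) to $h_m-\alpha_m\ell$ and to $\beta_m\ell-h_m$ gives

$$\alpha_{m+n}\ge\alpha_m+\delta(h_m\mathbf 1-\alpha_m),\qquad\beta_{m+n}\le\beta_m-\delta(\beta_m-h_m\mathbf 1).$$

Hence $\beta_{m+n}-\alpha_{m+n}\le(1-\delta)(\beta_m-\alpha_m)$, and the two sequences have a common limit $c\ge\alpha_n>0$. Therefore

$$\frac{e_i\boldsymbol R_m-e_i}{(1+\rho)^m}=h_m-\frac{e_i}{(1+\rho)^m}\longrightarrow c\,\ell,$$

and normalizing proves the claim. $\square$
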